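\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\Qf}{\tilde Q_f}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Two-Stage Distributionally Robust Optimization:\\ A Short Primal Proof of the Convergence of C\&CG-DRO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Lu and Zeng that their column-and-constraint generation algorithm for two-stage distributionally robust optimization stops after finitely many iterations, even when the recourse problem can be infeasible. The proof consists of two operations on a worst-case distribution. Moving its atoms bounds the number of optimality iterations, and splitting one atom in two bounds the number of feasibility iterations. No duality is used, and neither is the extra assumption of the original proof that the oracle returns extreme points. An equally short argument weakens the continuity hypothesis enough to admit ordinary moment constraints.
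\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) judges a decision by its largest expected cost over an \emph{ambiguity set} of probability distributions. In a two-stage model, that cost is the value of a recourse problem, which may have no solution in some scenarios. An algorithm must then discard infeasible decisions as well as expensive ones.

Lu and Zeng \cite{LZ} designed such an algorithm, called C\&CG-DRO. Each iteration computes a finitely supported worst-case distribution and passes its scenarios to a master problem. Their main theorem \cite[Theorem 15]{LZ} states that, after finitely many iterations, the algorithm detects infeasibility or returns an $\eps$-optimal decision. The algorithm works with distributions, but the proof works with dual multipliers.

Here we prove the theorem by changing the worst-case distribution directly. Section~\ref{s:lit} states the model and discusses earlier arguments. Section~\ref{s:wcev} recalls why the worst-case expected value (WCEV) is attained on finitely many scenarios. Section~\ref{s:main} contains the algorithm, the theorem and its proof. Section~\ref{s:further} weakens the continuity hypothesis, and Section~\ref{s:end} concludes.

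\medskip\noindent\textbf{Notation}: An \emph{atom} of a distribution is a point of positive probability. Inequalities between vectors are componentwise. We set $0\cdot\infty=0$ and $\sup\emptyset=-\infty$. All functions of the scenario are Borel.

\section{Related Research in the Literature}\label{s:lit}

The problem studied in \cite{LZ} is
\[
\textbf{2-Stg DRO}:\qquad w^*=\inf_{x\in\cX}w(x),\qquad w(x)=f_1(x)+\sup_{P\in\cP}E_P[Q(x,\xi)].
\]
The sample space $\Xi\subseteq\mathbb R^n$ is compact. The ambiguity set
\[
\cP=\{P\text{ a distribution on }\Xi:\ E_P[\psi(\xi)]\le\gamma\}
\]
is nonempty, and $\psi=(\psi_1,\dots,\psi_m)$ is continuous. The recourse cost and the recourse violation are
\begin{align*}
Q(x,\xi)&=\min\{f_2(x,\xi,y):\ g(x,\xi,y)\ge0\}\in(-\infty,+\infty],\\
\Qf(x,\xi)&=\min\{\|\tilde y\|_1:\ g(x,\xi,y)+\tilde y\ge0,\ \tilde y\ge0\}\in[0,+\infty).
\end{align*}
Thus $\Qf(x,\cdot)$ vanishes exactly on $\Xi^o(x)=\{\xi\in\Xi:Q(x,\xi)<+\infty\}$. A decision $x$ is \emph{feasible} if $P(\Xi^o(x))=1$ for all $P\in\cP$, or equivalently if $\sup_{P\in\cP}E_P[\Qf(x,\xi)]=0$.

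C\&CG-DRO extends column-and-constraint generation \cite{ZZ}. Convergence proofs for related methods usually show that the iterates would otherwise stay apart in a compact set, and they fall into two groups. The first uses compactness in the decision space. It goes back to Kelley \cite{K} and to Blankenship and Falk \cite{BF}; see also \cite{MB}. For DRO, cuts given by worst-case distributions appear in Pflug and Wozabal \cite{PW}. Tian and Zeng \cite[Theorem 4]{TZ} recently proved finite termination of such a method for single-stage DRO by comparing nearby decisions. These arguments do not give the theorem of \cite{LZ}, which assumes neither compactness of $\cX$ nor continuity in $x$.

The second group uses compactness in the scenario space, as in Luo and Mehrotra \cite{LM}. The proof in \cite{LZ} belongs to this group, and we know of no other proof of that theorem. It has two parts.

\smallskip\noindent $(i)$ For optimality, it dualizes both the master problem and the subproblem. It transfers a dual solution from one to the other through an estimate in the Hausdorff distance, and then packs balls.

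\smallskip\noindent $(ii)$ For feasibility, it invokes a result on column generation \cite[Corollary 10]{LZ}, derived there from semi-infinite duality. It also adds an assumption that is not in the statement: the oracle returns a distribution on extreme points whenever such a distribution is optimal.

\smallskip
We keep the standard idea of counting regions of $\Xi$, and replace each part by one change to a distribution. The second change, spreading an atom to the ends of a segment, is the device behind the Edmundson--Madansky bound \cite{M}.

\section{Attaining the WCEV on Finitely Many Scenarios}\label{s:wcev}

The following standard fact (compare \cite[Proposition 5]{LZ}) serves only to show that the subproblems have solutions. It plays no part in counting iterations. Like \cite{LZ}, we use the Richter--Rogosinski theorem \cite{Ri,Ro}: if $P$ is a distribution on $D$ and $\phi:D\to\mathbb R^k$ is $P$-integrable, then some distribution on at most $k+1$ points of $D$ gives $\phi$ the same mean.

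\begin{lem}\label{l:oracle}
Let $D\subseteq\Xi$ be compact with $P(D)=1$ for all $P\in\cP$, and let $h:D\to\mathbb R$ be bounded and upper semicontinuous. Then $E_P[h]$ has a maximizer over $\cP$ supported on at most $m+1$ points.
\end{lem}

\begin{proof}
Taking $\phi=(h,\psi)$ reduces the problem to maximizing $\sum_{j=1}^{m+2}p_jh(\xi_j)$ over probability vectors $p$ and points $\xi_j\in D$ with $\sum_jp_j\psi(\xi_j)\le\gamma$. This is an upper semicontinuous function on a nonempty compact set, so it has a maximizer. With the points fixed, the problem is a linear program with $m+1$ rows, and we take a basic optimal solution.
\end{proof}

\section{From the WCEV to the Convergence of C\&CG-DRO}\label{s:main}

Two intuitions guide the proof. $(i)$ If every new atom is close to an old one, the master problem could already imitate the new distribution. $(ii)$ If an infeasible atom and a feasible scenario lie in the interior of one segment of $\Xi$, then spreading the atom along that segment increases the expected violation.

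\subsection{Components of the Algorithm}

For a finite pool $S\subseteq\Xi$, let $\cP(S)=\{P\in\cP:P(S)=1\}$. The master problem of \cite{LZ} minimizes $f_1(x)+\eta$ over $x\in\cX$, $\eta$ and $(y_\xi,\tilde y_\xi)_{\xi\in S}$, subject to $g(x,\xi,y_\xi)+\tilde y_\xi\ge0$, $\tilde y_\xi\ge0$, and
\[
E_P[f_2(x,\xi,y_\xi)]\le\eta,\qquad E_P[\|\tilde y_\xi\|_1]\le0\qquad\forall P\in\cP(S).
\]
The last constraint forces $\tilde y_\xi=0$ at every atom of a member of $\cP(S)$, and the other scenarios impose nothing. Optimizing over each $y_\xi$ therefore leaves
\[
\textbf{MMP}:\qquad \min_{x\in\cX}w_S(x),\qquad w_S(x)=f_1(x)+\sup_{P\in\cP(S)}E_P[Q(x,\xi)]\ \le\ w(x).
\]

\medskip\noindent\textbf{Algorithm 1:} C\&CG-DRO \cite{LZ}, with tolerance $\eps>0$.
\begin{description}
\item[Step 1] Set $S=\emptyset$ and $UB=+\infty$.
\item[Step 2] If $w_S\equiv+\infty$, report infeasibility and stop. Otherwise take a minimizer $x$ of $w_S$ and set $LB=w_S(x)$.
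\item[Step 3] Find a finitely supported $P\in\cP$ maximizing $E_P[\Qf(x,\xi)]$.
\item[Step 4] If this maximum is positive, keep $P$ (a \emph{feasibility iteration}). Otherwise replace $P$ by a finitely supported maximizer of $E_P[Q(x,\xi)]$ over $\cP$ and set $UB=\min\{UB,w(x)\}$ (an \emph{optimality iteration}).
\item[Step 5] If $UB\le LB+\eps$, return the decision attaining $UB$ and stop. Otherwise add the atoms of $P$ to $S$ and go to Step 2.
\end{description}

As in the analysis in \cite{LZ}, the subproblems are solved exactly and Step 2 is taken to supply a minimizer; see Remark~\ref{r:main}$(ii)$. In the first iteration $w_\emptyset\equiv-\infty$, so any $x$ will do. Ties may be broken arbitrarily. Step 5 may also add finitely many other scenarios, such as those to which the oracle gave probability zero.

\subsection{Convergence and Iteration Complexity}

We state the continuity hypothesis with the quantifiers given at the start of the proof of \cite[Theorem 15]{LZ}. We need it only where $Q$ is finite.

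\begin{assumption}\label{a:U}
For every $\eps>0$ there is $\delta(\eps)>0$ such that
\begin{equation}\label{e:U}
\big|Q(x,a)-Q(x,b)-\beta^{\top}(\psi(a)-\psi(b))\big|\le\eps
\end{equation}
for all $x\in\cX$, all $\beta\ge0$, and all $a,b\in\Xi^o(x)$ with $\|a-b\|\le\delta(\eps)$.
\end{assumption}

\begin{theorem}[Lu and Zeng]\label{t:main}
Let Assumption~\ref{a:U} hold.

\noindent $(i)$ If every $x\in\cX$ is feasible, C\&CG-DRO returns an $\eps$-optimal decision after finitely many iterations.

\noindent $(ii)$ If $\Xi$ is a polytope, every $\Qf(x,\cdot)$ is convex and every $\psi_i$ is concave, then after finitely many iterations C\&CG-DRO either correctly reports infeasibility or returns a feasible $\eps$-optimal decision.
\end{theorem}

The maximizers in Steps 3 and 4 exist by Lemma~\ref{l:oracle}. For Step 3, take $h=0$ in case $(i)$. In case $(ii)$ take $h=\Qf(x,\cdot)$, since a finite convex function on a polytope is bounded and upper semicontinuous \cite{GKR}. For Step 4, $x$ is feasible and $Q(x,\cdot)$ is uniformly continuous on $\Xi^o(x)$, so take its continuous extension to the closure.

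\begin{proof}
The output is correct because $w_S\le w$. If $w_S\equiv+\infty$, no decision is feasible, and a decision returned in Step 5 has value $UB\le LB+\eps\le w^*+\eps$ with $UB$ finite.

Consider an iteration with pool $S$, decision $x$ and distribution $P$. Call the atoms of the distributions from earlier iterations \emph{old}. Those distributions lie in $\cP(S)$, and $w_S(x)<+\infty$. Hence
\begin{equation}\label{e:old}
\text{every old atom lies in }S\cap\Xi^o(x).
\end{equation}
Partition $\Xi$ into finitely many \emph{cells} of diameter at most $\delta(\eps)$.

\medskip\noindent\textit{Claim 1: An optimality iteration that does not stop has an atom in a cell with no old atom.}

\noindent\textit{Proof of Claim 1.} Suppose each atom $a$ of $P$ shares a cell with an old atom $b$. Both lie in $\Xi^o(x)$, by the feasibility of $x$ and \eqref{e:old}. Taking $\beta=0$ in \eqref{e:U} gives $Q(x,b)\ge Q(x,a)-\eps$. Letting one coordinate of $\beta$ at a time tend to infinity gives $\psi(b)=\psi(a)$. So moving the mass of each $a$ to its $b$ yields a distribution $P'\in\cP(S)$, and
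\[
LB\ \ge\ f_1(x)+E_{P'}[Q(x,\xi)]\ \ge\ w(x)-\eps\ \ge\ UB-\eps.
\]
The algorithm therefore stops.

\medskip
In case $(ii)$, describe $\Xi$ by finitely many linear inequalities. The \emph{active set} of a point consists of those that are tight at it.

\medskip\noindent\textit{Claim 2: In case $(ii)$, a feasibility iteration has an atom whose active set is that of no old atom.}

\noindent\textit{Proof of Claim 2.} Put $h=\Qf(x,\cdot)\ge0$ and choose an atom $a$ of $P$ with $h(a)>0$. Suppose an old atom $b$ has the same active set. Then, for small $\tau>0$, both
\[
c=a+\tau(a-b)\qquad\text{and}\qquad d=b+\tau(b-a)
\]
lie in $\Xi$. By \eqref{e:old} we have $h(b)=0$, so convexity gives $h(c)\ge(1+\tau)h(a)$. Also $a=\lambda c+(1-\lambda)d$ with $\lambda=(1+\tau)/(1+2\tau)$. Split the mass of $a$ between $c$ and $d$ in the proportions $\lambda$ and $1-\lambda$. The new distribution is in $\cP$ because each $\psi_i$ is concave. But
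\[
\lambda h(c)+(1-\lambda)h(d)\ \ge\ \frac{(1+\tau)^2}{1+2\tau}\,h(a)\ >\ h(a),
\]
which contradicts the maximality of $E_P[h]$.

\medskip
There are finitely many cells and finitely many active sets, and case $(i)$ has no feasibility iterations. The theorem follows.
\end{proof}

\begin{remark}\label{r:main}
$(i)$ With $N$ cells and $\Phi$ nonempty faces of $\Xi$, the algorithm returns to Step 2 at most $N$ times in case $(i)$ and $N+\Phi$ times in case $(ii)$. If Step 3 always returns a distribution on vertices, the same count replaces $\Phi$ by the number of vertices, as in \cite[Corollary 16]{LZ}.

\noindent $(ii)$ When a master problem is unbounded, the pseudocode in \cite{LZ} selects an arbitrary new solution of it, whereas the proof there treats only optimal ones. Our count still bounds all the other iterations, so finitely many such selections are harmless. No proof can allow them without restriction. Take $\cX=\mathbb R$, $\Xi=\{-1,1\}$, $f_1=0$ and $Q(x,\xi)=x\xi$, and let $\cP$ contain all distributions. The selections $x=1,2,3,\dots$ keep $S=\{1\}$ forever.
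\end{remark}

\section{Further Investigation of the Continuity Hypothesis}\label{s:further}

Assumption~\ref{a:U} is restrictive. As Claim 1 shows, it makes $\psi$ locally constant on $\Xi^o(x)$, which excludes even a mean constraint on an interval. The original proof uses the uniformity in $\beta$ too, since it applies \eqref{e:U} to multipliers for which no bound is given. We now show that a short primal proof does not depend on this feature. Instead of moving atoms, we wait until a whole distribution nearly repeats. This is a finite version of the weak compactness argument used for the double oracle algorithm by Adam et al.\ \cite{AHKK}.

\begin{theorem}\label{t:weak}
Suppose Assumption~\ref{a:U} is required only for $\beta=0$. Then Theorem~\ref{t:main}$(ii)$ remains true. Theorem~\ref{t:main}$(i)$ remains true if every $\Xi^o(x)$ is connected or, more generally, if there is a constant $B$ with
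\begin{equation}\label{e:B}
|Q(x,a)-Q(x,b)|\le B\qquad\forall x\in\cX,\ \forall a,b\in\Xi^o(x).
\end{equation}
\end{theorem}

\begin{proof}
Only Claim 1 used $\beta\ne0$, so it suffices to bound the number of optimality iterations. Partition $\Xi$ into cells $C_1,\dots,C_N$ of diameter at most $\delta(\eps/2)$. If $\Xi^o(x)$ is connected, its image under $Q(x,\cdot)$ is an interval covered by $N$ sets of diameter at most $\eps/2$. So connectedness gives \eqref{e:B} with $B=N\eps/2$. This covers case $(ii)$, where $\Xi^o(x)=\{\xi\in\Xi:\Qf(x,\xi)\le0\}$ is convex.

Fix a positive integer $K\ge2NB/\eps$, and give each iteration the label $(\lfloor KP(C_j)\rfloor)_{j=1}^N$. Suppose an optimality iteration with decision $x$ and distribution $P$ repeats the label of an earlier distribution $R$. The atoms of both lie in $\Xi^o(x)$, by the feasibility of $x$ and \eqref{e:old}. Within each cell, pair off mass $\min\{P(C_j),R(C_j)\}$ of the two distributions. Pair the remaining mass, which is at most $N/K$, arbitrarily. This gives
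\[
E_P[Q(x,\xi)]-E_R[Q(x,\xi)]\ \le\ \eps/2+BN/K\ \le\ \eps.
\]
Since $R\in\cP(S)$, we get $LB\ge w(x)-\eps\ge UB-\eps$, and the algorithm stops. There are at most $(K+1)^N$ labels.
\end{proof}

\begin{remark}
$(i)$ The hypotheses for case $(i)$ hold, for example, when $\cX$ is compact and $Q$ is finite and jointly continuous. Any continuous $\psi$ is allowed, and no Slater condition is needed.

\noindent $(ii)$ The count of labels does not use the description of $\cP$. It bounds the optimality iterations for any ambiguity set, convex or not, whose subproblems have finitely supported maximizers.
\end{remark}

\section{Conclusions}\label{s:end}

The convergence of C\&CG-DRO can be read from the atoms it generates. Until the algorithm stops, each optimality iteration reaches a new cell and each feasibility iteration reaches the relative interior of a new face. This proves the theorem of Lu and Zeng without duality and for every tie-breaking rule. Under the weaker continuity hypothesis our count is exponential in the number of cells, and it would be useful to know when it can be made polynomial.

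\end{document}
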